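# On Mistuned Adaptive-Gain Control of Replicator Dynamics: An Exact Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive-gain control steers replicator dynamics through an incentive that grows while the share of non-adopters exceeds a threshold $h$, and decays otherwise. The known guarantees concern two actions and place $h$ inside the basin of attraction of the target. We ask what happens when $h$ lies outside it. We consider symmetric matrix games with any number of actions, a target that is a strict Nash equilibrium, and an incentive paid to adopters who meet non-adopters. We prove that, from almost every initial state and gain, the target is reached and the gain vanishes if $0<h<\beta/(\nu+\beta)$. Here, $\beta$ is a lower bound on the loss from deviating from the target, and $\nu$ measures how much the other actions gain from mixing. For every given game among the other actions, this threshold and the associated exponential escape rate are optimal in the worst case over the remaining payoffs. Coordination games have $\nu=0$, so every $h\in(0,1)$ works for all of them.

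## I. Introduction

The replicator equation describes a large population whose members imitate successful behaviors [3], [4]. When several conventions are self-enforcing, the outcome depends on the initial state. A policymaker may then wish to move the population to a preferred convention with a temporary incentive, without knowing the payoffs.

Zino, Ye, Rizzo, and Calafiore [1] proposed to adapt the incentive $g$ according to $\dot g=k(x-h)g$, where $x$ is the share of non-adopters. For 2-action coordination games, they proved convergence when $h$ is below the mixed Nash equilibrium (NE), which bounds the basin of the target. Their subsequent work [2] allows general adaptation functions. It still treats two actions, and assumes that the designer knows an interval contained in the basin [2, Assumption 1]. Inner estimates of basins exist for larger games [5], [6], but they also require payoff information. The assumption looks indispensable. If $h$ is too large, the incentive starts to decay before the tipping point is reached, and the closed loop has a spurious equilibrium at $x=h$.

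We show that, for convergence from almost every initial condition, $h$ need not be compared with the basin. We work with symmetric matrix games of any size whose target is a strict NE, and obtain three results.

1. The bound $h<\beta/(\alpha+\beta)$ of [1], where $\alpha$ is the disadvantage of early adopters, can be replaced by $h<\beta/(\nu+\beta)$. The constant $\nu$ depends only on the game among the non-target actions. The measure of the initial conditions that have not yet approached the target decays exponentially, with an explicit bound on the rate.
2. In a coordination game, the law $\dot g=\phi(x)g$ succeeds almost everywhere if and only if $\phi(0)<0<\phi(1)$. One controller thus serves all coordination games, with no estimate of their payoffs.
3. For each game among the non-target actions, the threshold and the rate are exact in the worst case over the payoffs that involve the target.

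These statements concern an incentive for meeting non-adopters. In coordination games, we also remove the basin assumption for an incentive that rewards meeting other adopters, provided that the adaptation is fast enough.

Our proofs track volumes of initial conditions. Liouville's formula is a classical tool for replicator dynamics [4], [7], and divergence criteria for almost global convergence are well known in control [8]. The comparison between exponential volume growth and a polynomially growing box appears in the work of Cheung and Piliouras on multiplicative weights [9]. In our setting, the gain is not bounded a priori, and the divergence may change sign. The main technical step is a sharp bound on the time average of the divergence that is uniform up to the boundary of the simplex. Our counterexamples generalize a game of Zeeman [10].

## II. Model and Preliminaries

We write $\mathbf 1$ for the all-one vector, $\operatorname{supp}z$ for the support of a vector $z$, and $\Delta=\{p\in\mathbb R^n_+:\mathbf 1^\top p=1\}$. Subscripts by an index set denote subvectors and submatrices. The Lebesgue measure of a set $K$ is $|K|$.

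### A. Matrix games with a target action

Players choose among a *target* action $0$ and $n\ge1$ *rival* actions $1,\dots,n$. Playing $i$ against $j$ yields $A_{ij}$. The matrix $A$ is the same for all players, but need not equal its transpose. For $i,j\ge1$, let
$$a_j=A_{jj}-A_{0j},\qquad b_i=A_{00}-A_{i0},\qquad C_{ij}=A_{jj}-A_{ij}.\tag{1}$$
Every triple $(a,b,C)$ in which $C$ has zero diagonal arises from some game.

Throughout, the target is a strict NE, and $\beta$ is a constant with $0<\beta\le\min_i b_i$. We also define
$$\alpha=\max\Big\{0,\max_{i,j}(a_j-C_{ij})\Big\},\qquad \nu=\max_{p\in\Delta}\ \min_{i\in\operatorname{supp}p}\big(-(Cp)_i\big).\tag{2}$$

We call $\nu$ the *mixing premium*. Indeed, $-(Cp)_i=\sum_jA_{ij}p_j-\sum_jA_{jj}p_j$ compares the payoff of $i$ in a well-mixed population of rivals with the average payoff of that population when each player meets only their own type.

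The maximum defining $\nu$ is attained because the inner minimum is upper semicontinuous in $p$. The vertices of $\Delta$ show that $\nu\ge0$. By homogeneity, every nonzero $z\in\mathbb R^n_+$ satisfies
$$(Cz)_i\ge-\nu\,\mathbf 1^\top z\quad\text{for some } i\in\operatorname{supp}z.\tag{3}$$
In the terminology of linear complementarity, $\nu=0$ means that $C$ is semimonotone [11].

**Example 1 (Coordination game).** In a coordination game, each action is the unique best reply to itself. Then $a_j>0$ and $C_{ij}>0$ for $i\ne j$, so $\nu=0$ and $\alpha=\max_ja_j$. For $n=1$ and $\beta=b_1$, the constants $\alpha$ and $\beta$ are those of [1].

**Example 2 (Supermodular or zero-sum rivals).** If $A_{ii}+A_{jj}\ge A_{ij}+A_{ji}$ for all rivals $i,j$, then $p^\top Cp\ge0$ on $\Delta$, and again $\nu=0$. This covers rivals that play a supermodular game, or a zero-sum game such as rock–paper–scissors.

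**Example 3 (Anti-coordinating rivals).** If $n=2$, $A_{11}=A_{22}=0$, and $A_{12},A_{21}>0$, then $\nu=A_{12}A_{21}/(A_{12}+A_{21})$. Zeeman's game [10],
$$A=\begin{bmatrix}0&6&-4\\-3&0&5\\-1&3&0\end{bmatrix},$$
is of this type, with $\beta=1$ and $\nu=15/8$. Under the replicator equation, both the target and the uniform mixture of its three actions are asymptotically stable.

### B. Evolutionary dynamics

Let $1-x$ be the share of the target and $xp_i$ the share of rival $i$, with $p\in\Delta$. Up to a common additive term, the target earns $-x\,a^\top p$ and rival $i$ earns $-\ell_i$, where
$$\ell_i=(1-x)b_i+x(Cp)_i.$$
Set $\bar\ell=\sum_ip_i\ell_i$ and $f=x\,a^\top p-\bar\ell$. The replicator equation reads
$$\dot x=x(1-x)f,\qquad \dot p_i=p_i(\bar\ell-\ell_i).\tag{4}$$
From (2),
$$f=x\sum_{i,j}p_ip_j(a_j-C_{ij})-(1-x)b^\top p\le\alpha x-\beta(1-x).\tag{5}$$
Hence all states with $x<x^*:=\beta/(\alpha+\beta)$ belong to the basin of the target. In a 2-action coordination game with $\beta=b_1$, these states form the whole basin.

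## III. Problem Formalization

Following [1], a controller $(G,\phi)$ replaces $A$ with $A+gG$ and updates the gain by $\dot g=\phi(x)g$, where $\phi:[0,1]\to\mathbb R$ is continuously differentiable. The basic choice is
$$\phi^{(1)}(x)=k(x-h),\qquad k>0,\quad h\in(0,1).$$
We extend the two control matrices of [1] to $n$ rivals, naming them as in [2]:

- The *innovation* matrix $G^{(1)}$ has entries $G_{0j}=1$ for $j\ge1$, and zeros elsewhere.
- The *conformity* matrix $G^{(2)}$ has $G_{00}=1$, and zeros elsewhere.

The closed loop is
$$\dot x=x(1-x)\big(f-g\sigma(x)\big),\qquad \dot p_i=p_i(\bar\ell-\ell_i),\qquad \dot g=\phi(x)g,\tag{6}$$
with $\sigma(x)=x$ for $G^{(1)}$ and $\sigma(x)=1-x$ for $G^{(2)}$. We study it on the $(n+1)$-dimensional domain $\Omega=(0,1)\times\operatorname{int}\Delta\times(0,\infty)$, where the interior is relative.

**Lemma 1.** *Solutions of (6) that start in $\Omega$ remain there for all $t\ge0$. If $x(t_0)<x^*$ for some $t_0$, then $x(t)\to0$ exponentially. In this case, $g(t)\to0$ if and only if $\phi(0)<0$.*

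*Proof.* The derivative of $\ln g$ is bounded. Therefore, the derivatives of $\ln x$, $\ln(1-x)$, and $\ln p_i$ are bounded on bounded time intervals, which proves the first claim. By (5), there is $c>0$ such that $\dot x\le-cx$ whenever $x\le x(t_0)$. Finally, $\phi$ is Lipschitz and $x(t)$ is integrable, so $\ln g(t)=\phi(0)t+O(1)$. ∎

**Problem 1.** Determine the controllers for which $x(t)\to0$ and $g(t)\to0$ from almost every initial condition in $\Omega$.

**Remark 1.** A controller that ignores the payoffs must allow exceptional initial conditions. By Lemma 1, it needs $\phi(0)<0$. Hence $\phi(x^*)<0$ in every 2-action coordination game whose mixed NE $x^*$ is small enough. The point $(x,g)=(x^*,0)$ is then a saddle whose stable manifold enters $\Omega$.

To quantify convergence, take $\delta\in(0,1)$ and a compact set $K\subset\Omega$. Let $K_t$ be the set of initial conditions in $K$ for which $x(s)>\delta$ on all of $[0,t]$. The *escape rate* is
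$$\Lambda=\inf_{\delta,K}\ \liminf_{t\to\infty}\Big(-\frac1t\ln|K_t|\Big)\in[0,\infty].$$
If $\Lambda>0$, almost every trajectory enters $\{x<x^*\}$. By Lemma 1, Problem 1 is therefore solved whenever $\Lambda>0$ and $\phi(0)<0$.

Finally, let $\mathcal G(C,\beta)$ be the class of games with a given matrix $C$, with $b_i>\beta$ for all $i$, and with arbitrary $a$. Within this class, nothing is known about the entries on which the innovation gain acts.

**Problem 2.** Find the thresholds $h$ for which $(G^{(1)},\phi^{(1)})$ solves Problem 1 for every game in $\mathcal G(C,\beta)$, and find the worst escape rate over this class.

## IV. Main Results

### A. Games with a Strict Equilibrium

Our results are expressed through
$$h^*=\frac{\beta}{\nu+\beta},\qquad \lambda(h)=\beta(1-h)-\nu h.\tag{7}$$
Note that $\lambda(h)>0$ exactly when $h<h^*$.

We will see that $\bar\ell$ is the rate at which the closed loop expands a suitable volume. The pointwise inequality $\bar\ell\ge\lambda(x)$ can fail, since (3) controls only one rival. It does hold on average, because rivals that keep a non-negligible share must accumulate almost the same payoff.

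**Lemma 2.** *For every $\varepsilon>0$, there is a constant $c_\varepsilon$ such that*
$$\int_0^t\bar\ell\,ds\ge\int_0^t\lambda(x(s))\,ds-\varepsilon t-c_\varepsilon\qquad\text{for all }t\ge0,$$
*for every continuous $x:\mathbb R_+\to(0,1)$ and every solution of $\dot p_i=p_i(\bar\ell-\ell_i)$ in $\operatorname{int}\Delta$.*

*Proof.* Let $\kappa=\max_{i,j}\{b_i,|C_{ij}|\}$, so that $|\frac{d}{dt}\ln p_i|\le2\kappa$. Fix $R\ge\max\{n+1,8\kappa/\varepsilon\}$ and set $\bar\tau=R^{n+1}/(4\kappa)$.

Consider a time $t\ge\bar\tau$. The smallest of the $n$ numbers $-\ln p_i(t)$ is at most $\ln n\le R$. Hence one of the $n$ intervals $(R^m,R^{m+1}]$, $m=1,\dots,n$, contains none of them. For this $m$, define
$$S=\{i:-\ln p_i(t)\le R^m\}\neq\emptyset,\qquad \tau=\frac{R^{m+1}}{4\kappa},\qquad z=\int_{t-\tau}^t x\,p\,ds.$$

For $j\notin S$ and $s\in[t-\tau,t]$, we have $\ln p_j(s)\le-R^{m+1}+2\kappa\tau=-2\kappa\tau$. Thus
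$$z_j\le\tau e^{-2\kappa\tau}\le\frac1{2\kappa}.$$
Apply (3) to the vector obtained from $z$ by setting its entries outside $S$ to zero. This gives an index $i\in S$ with
$$(Cz)_i\ge-\nu\int_{t-\tau}^tx\,ds-\frac n2.$$
Since $b_i\ge\beta$, integrating the equation for $\ln p_i$ yields
$$\int_{t-\tau}^t\bar\ell\,ds=\int_{t-\tau}^t\ell_i\,ds+\ln p_i(t)-\ln p_i(t-\tau)\ge\int_{t-\tau}^t\lambda(x)\,ds-\frac n2-R^m.$$
The error satisfies $n/2+R^m\le2R^m=8\kappa\tau/R\le\varepsilon\tau$.

Repeat the construction at time $t-\tau$, and continue backward. Each window has length at least $R^2/(4\kappa)$, so after finitely many steps only an initial interval shorter than $\bar\tau$ remains. On that interval, we use $\bar\ell-\lambda(x)\ge x\,p^\top Cp\ge-\kappa$, which also covers the case $t<\bar\tau$. Summing proves the claim with $c_\varepsilon=\kappa\bar\tau$. ∎

The next lemma allows a more general adaptation law, which we will need for the conformity gain.

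**Lemma 3.** *In (6), let $\sigma(x)=x$ and replace the last equation with $\dot g=\psi(x,p,g)g$, where $\psi$ is continuously differentiable on $\Omega$. Assume that solutions remain in $\Omega$ for all $t\ge0$, and that*
$$\frac{\partial\psi}{\partial g}\ge0,\qquad \psi\ge k(x-h)$$
*for some $k>0$ and $h\in(0,1)$. Then $\Lambda\ge\lambda(h)$.*

*Proof.* We compute the divergence, confine the trajectories that stay away from the target, and compare volumes.

*Step 1: divergence.* The coordinates
$$\xi=\ln\frac{x}{1-x}-\frac1x,\qquad \eta_i=\ln\frac{p_i}{p_n}\quad(i<n),\qquad \gamma=\ln g$$
map $\Omega$ diffeomorphically onto $\mathbb R^{n+1}$, and $dx/d\xi=x^2(1-x)$. The system becomes
$$\dot\xi=a^\top p-p^\top Cp-\frac{1-x}{x}\,b^\top p-g,\qquad \dot\eta_i=\ell_n-\ell_i,\qquad \dot\gamma=\psi.$$
We have $\partial\dot\xi/\partial\xi=(1-x)b^\top p$. Moreover, $\partial(Cp)_j/\partial\eta_i=p_i(C_{ji}-(Cp)_j)$, so
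$$\sum_{i<n}\frac{\partial\dot\eta_i}{\partial\eta_i}=x\sum_{i=1}^np_i\big(C_{ni}-(Cp)_n-C_{ii}+(Cp)_i\big)=x\,p^\top Cp.$$
Here, the added term $i=n$ is zero, and we used $C_{ii}=0$. The divergence is therefore
$$\bar\ell+g\,\frac{\partial\psi}{\partial g}\ \ge\ \bar\ell.\tag{8}$$

*Step 2: confinement.* Fix $\delta$, $K$, and $\varepsilon>0$. Below, $c$ denotes positive constants that depend neither on $t$ nor on the initial condition in $K$.

Consider a trajectory starting in $K_{t+1}$. On $[0,t+1]$, the coordinate $\xi$ is bounded below by its value at $x=\delta$, and $\dot\xi\le\alpha-g$. Hence
$$|\xi(t)|\le c(1+t),\qquad \int_0^{t+1}g\,ds\le c(1+t).\tag{9}$$
Since $\dot\gamma\ge-k$, we also have $\gamma(t)\ge-c(1+t)$ and
$$g(t)\le e^k\int_t^{t+1}g\,ds\le c(1+t).$$
The derivatives $\dot\eta_i$ are bounded. Thus the time-$t$ image of $K_{t+1}$ lies in a box of volume at most $c(1+t)^{n+1}$. Furthermore,
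$$k\int_0^t(x-h)\,ds\le\gamma(t)-\gamma(0)\le c+\ln(1+t).\tag{10}$$

*Step 3: comparison.* Since $\lambda(x)=\lambda(h)-(\beta+\nu)(x-h)$, Lemma 2 and (10) give
$$\int_0^t\bar\ell\,ds\ge(\lambda(h)-\varepsilon)t-\frac{\beta+\nu}{k}\ln(1+t)-c.$$
By (8) and Liouville's formula, the right-hand side is a lower bound for the logarithm of the Jacobian determinant of the time-$t$ map on $K_{t+1}$. This map is injective, and the Lebesgue measures in the two coordinate systems are comparable on $K$. Consequently,
$$|K_{t+1}|\le c\,(1+t)^{\,n+1+(\beta+\nu)/k}\,e^{-(\lambda(h)-\varepsilon)t}.$$
As $\varepsilon$, $\delta$, and $K$ are arbitrary, the claim follows. ∎

**Theorem 1.** *Consider any game in which the target is a strict NE. Suppose that $\phi(0)<0$ and $\phi(x)\ge k(x-h)$ on $[0,1]$, for some $k>0$ and $h\in(0,h^*)$. Then $(G^{(1)},\phi)$ solves Problem 1, with*
$$\Lambda\ge\beta(1-h)-\nu h>0.$$
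*In particular, this holds for $\phi^{(1)}$ with any $k>0$ and $h\in(0,h^*)$.*

*Proof.* By Lemma 1, we may apply Lemma 3 with $\psi=\phi$. Hence $\Lambda\ge\lambda(h)>0$, and almost every trajectory enters $\{x<x^*\}$. Lemma 1 then gives $x(t)\to0$ and $g(t)\to0$. ∎

Neither the threshold nor the guaranteed rate depends on $a$. The basin of the target can therefore be arbitrarily small without affecting them.

### B. Coordination Games

For coordination games, $h^*=1$, and success is decided by the values of $\phi$ at the two endpoints.

**Theorem 2.** *Consider a coordination game with any number of actions.*

1. *The controller $(G^{(1)},\phi)$ solves Problem 1 if and only if $\phi(0)<0<\phi(1)$.*
2. *The controller $(G^{(2)},\phi)$ solves Problem 1 if $\phi(0)<0$ and $\phi(1)>\alpha$. It does not if $\phi(0)\ge0$ or $\phi(1)<\alpha$.*

*Both sufficient conditions imply $\Lambda>0$, and remain sufficient in every game with a strict target and $\nu=0$.*

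*Proof.* We first prove sufficiency, assuming only $\nu=0$. If $\phi(0)<0<\phi(1)$, then $k:=\max|\phi'|>\phi(1)$, and
$$\phi(x)\ge\phi(1)-k(1-x)=k(x-h),\qquad h:=1-\phi(1)/k\in(0,1).\tag{11}$$
Theorem 1 gives the result for $G^{(1)}$.

For $G^{(2)}$, the substitution $\tilde g=g(1-x)/x$ is a diffeomorphism of $\Omega$. It turns (6) into the system of Lemma 3, with gain $\tilde g$ and
$$\psi=\phi(x)-f+x\tilde g.$$
This function is increasing in $\tilde g$, and $\psi\ge\phi(x)-\alpha x$ by (5). The lower bound is negative at $0$ and positive at $1$, so it satisfies an inequality of the form (11). Lemma 3 gives $\Lambda>0$, and Lemma 1 concludes.

We turn to necessity. The condition $\phi(0)<0$ is necessary by Lemma 1. Assume next that $\phi(1)\le0$ in case 1, or that $\phi(1)<\alpha$ in case 2. Choose $j$ with $a_j=\alpha$. Let $w=1-xp_j$ be the share not playing $j$, and let $v=g\sigma(x)$ be the bonus earned by the target.

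Since $j$ is the unique best reply to itself, there are $r\in(0,1)$ and $c>0$ such that $\dot w\le-cw$ whenever $w,v\le r$. Moreover,
$$\frac{d}{dt}\ln v=\begin{cases}\phi(x)+(1-x)(f-v)&\text{for }G^{(1)},\\ \phi(x)-x(f-v)&\text{for }G^{(2)}.\end{cases}$$
In the region $w,v\le r$, the first expression is at most $Lw$ for some $L>0$, because $\phi(1)\le0$ and $1-x\le w$. The second equals $\phi(1)-\alpha<0$ at $w=v=0$, so it obeys the same bound after reducing $r$.

While a trajectory remains in this region, we thus have $w(t)\le w(0)e^{-ct}$ and $v(t)\le v(0)e^{Lr/c}$. Trajectories with $w(0)<r$ and $v(0)<re^{-Lr/c}$ never leave it, and converge to action $j$. Their initial conditions form a nonempty open subset of $\Omega$. ∎

Theorem 2 removes the basin estimate of [1] and [2], at the price of the null set that Remark 1 shows to be unavoidable. For instance, the innovation gain with $\dot g=(x-0.99)g$ decays whenever more than one percent of the population has adopted the target. It nevertheless leads to full adoption, from almost every initial condition, in every coordination game.

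The mechanism is easiest to see for $n=1$ and $\beta=b_1$. If $h>x^*$, the law $\phi^{(1)}$ acts as an integral controller with set point $h$. It creates the equilibrium $(x,g)=(h,\alpha+\beta-\beta/h)$, whose Jacobian has positive determinant and trace $\beta(1-h)>0$. The controller therefore cannot hold the population at its set point, and almost every trajectory eventually overshoots into the basin of the target.

### C. Worst-Case Games

We now show that both quantities in (7) are exact for every $C$. The unknown vector $a$ enters the linearized dynamics as a single-input state feedback, so unfavorable games can be built by pole placement.

We use two standard facts [12]. A real pair $(F,u)$ is controllable if and only if no complex left eigenvector $v^\top$ of $F$ satisfies $v^\top u=0$. For a controllable pair, $F+ua^\top$ can be given any real monic characteristic polynomial of the appropriate degree by a suitable real vector $a$.

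**Lemma 4.** *Let $\bar p$ attain the maximum defining $\nu$, with support $S$ of smallest size. Then $(-\operatorname{diag}(u)C_{SS},u)$ is controllable for a dense set of $u\in(0,\infty)^S$.*

*Proof.* If $\nu=0$, then $S$ is a singleton and the claim is immediate. Let $\nu>0$ and $D=C_{SS}$, so that $D\bar p_S\le-\nu\mathbf 1$.

We first show that $D$ is invertible. Otherwise, take $y\neq0$ with $Dy=0$ and, changing its sign if needed, $\mathbf 1^\top y\le0$. Then $y$ has a negative entry. Let $s>0$ be the largest number for which $z=\bar p_S+sy\ge0$. We have $Dz\le-\nu\mathbf 1$, so $z\ne0$ and $0<\mathbf 1^\top z\le1$. Hence $z/\mathbf 1^\top z$ is a maximizer with smaller support, a contradiction.

Now suppose that the pair is not controllable at $u$. There are $v\neq0$ and $\mu\in\mathbb C$ with $v^\top\operatorname{diag}(u)D=\mu v^\top$ and $v^\top u=0$. Invertibility gives $\mu\ne0$. Put $w=\operatorname{diag}(u)v$ and $J=\operatorname{supp}w$. Then $\mathbf 1^\top w=0$, so $|J|\ge2$, and
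$$\frac1{u_j}=\frac{(w^\top D)_j}{\mu w_j},\qquad j\in J.$$

Normalize the first nonzero entry of $w$ to one, and eliminate another entry using $\mathbf 1^\top w=0$. The right-hand sides become $|J|$ rational functions of $|J|-1$ complex variables, including $\mu$. They are therefore algebraically dependent. Thus $(1/u_j)_{j\in J}$ is a zero of a nonzero polynomial that depends only on $D$ and $J$. There are finitely many sets $J$, so the uncontrollable vectors $u$ form a nowhere dense set. ∎

**Theorem 3.** *Fix $\beta>0$ and a matrix $C$ with zero diagonal. Consider $(G^{(1)},\phi^{(1)})$ with $k>0$ and $h\in(0,1)$.*

1. *The controller solves Problem 1 for every game in $\mathcal G(C,\beta)$ if and only if $h\le h^*$. If $h>h^*$, some game in the class has an exponentially stable closed-loop equilibrium with $x>0$ and $g=0$.*
2. *The worst escape rate is*
$$\inf_{\mathcal G(C,\beta)}\Lambda=\max\{0,\ \beta(1-h)-\nu h\}.$$

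*Proof.* If $h\le h^*$, every game in the class satisfies $(1-h)\min_ib_i-\nu h>0$. Theorem 1 then applies with $\min_ib_i$ in place of $\beta$. The lower bound in item 2 follows from Lemma 3 and $\Lambda\ge0$. The remaining claims rest on one construction.

*Step 1: an equilibrium with prescribed spectrum.* We use the Lotka–Volterra coordinates $u_i=xp_i/(1-x)$ [4]. They identify $\Omega$ with the open positive orthant in $(u,g)$, and give $x(u)=\mathbf 1^\top u/(1+\mathbf 1^\top u)$. The closed loop becomes
$$\dot u_i=u_i\Big[(1-x)\big(a^\top u-b_i-(Cu)_i\big)-gx\Big],\qquad \dot g=k(x-h)g.\tag{12}$$

Fix $\bar x\in(0,h)$ and $\rho>\lambda(\bar x)$. Take $\bar p$ and $S$ from Lemma 4, and let $m=|S|$. At $u=\bar x\bar p/(1-\bar x)$, we have $x(u)<h$ and
$$\frac{\rho}{1-x(u)}-(Cu)_i\ge\frac{\rho+\nu\bar x}{1-\bar x}>\beta,\qquad i\in S.$$
By continuity and Lemma 4, we can choose a nearby $\hat u$ with support $S$ such that $(-\operatorname{diag}(\hat u_S)C_{SS},\hat u_S)$ is controllable, $\hat x:=x(\hat u)<h$, and
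$$b_i:=\frac{\rho}{1-\hat x}-(C\hat u)_i>\beta,\qquad i\in S.$$

Choose $a_S$ so that all eigenvalues of
$$H=(1-\hat x)\big(\hat u_Sa_S^\top-\operatorname{diag}(\hat u_S)C_{SS}\big)$$
equal $\rho/m$. For $j\notin S$, set $a_j=1$ and choose $b_j>\max\{\beta,\ a^\top\hat u-(C\hat u)_j\}$. This defines a game in $\mathcal G(C,\beta)$.

Since $C$ has zero diagonal, taking the trace of $H$ gives $(1-\hat x)a^\top\hat u=\rho$. Hence $(\hat u,0)$ is an equilibrium of (12). Its Jacobian is block triangular, with the block $H$ and the further eigenvalues
$$(1-\hat x)\big(a^\top\hat u-b_j-(C\hat u)_j\big)<0\quad(j\notin S),\qquad k(\hat x-h)<0.$$

*Step 2: failure above the threshold.* If $h>h^*$, take $\bar x\in(h^*,h)$ and $\rho\in(\lambda(\bar x),0)$. The equilibrium is exponentially stable and lies in the closure of the orthant. It therefore attracts a nonempty open subset of $\Omega$. This proves item 1.

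*Step 3: the escape rate.* Take any $\rho>\max\{0,\lambda(h)\}$, and choose $\bar x<h$ so close to $h$ that $\rho>\lambda(\bar x)$. The vector field (12) is smooth on a full neighborhood of the equilibrium, which is now a hyperbolic saddle.

Fix $\varepsilon>0$. Choose an inner product in which the symmetric part of the Jacobian at the saddle has all eigenvalues below $\rho/m+\varepsilon$. Choose a ball of radius $2r$ around the saddle on which this bound persists and $x>\delta:=\hat x/2$. While two trajectories remain in this ball, their distance grows at exponential rate at most $\rho/m+\varepsilon$.

The unstable subspace is spanned by the coordinates $u_S$, so the local stable manifold is a graph over $((u_j)_{j\notin S},g)$. It thus contains a compact disc $W\subset\Omega$ of codimension $m$ whose forward orbits stay within distance $r$ of the saddle.

Let $K\subset\Omega$ be a compact neighborhood of $W$. For large $t$, every point at distance less than $re^{-(\rho/m+\varepsilon)t}$ from $W$ belongs to $K$ and remains in the ball up to time $t$. Hence
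$$|K_t|\ge c\,e^{-(\rho+m\varepsilon)t}$$
for some $c>0$. Letting $\varepsilon\to0$ gives $\Lambda\le\rho$ for this game. Since $\rho>\max\{0,\lambda(h)\}$ was arbitrary, item 2 follows. ∎

Theorem 3 solves Problem 2. Its necessity part concerns the whole class, and an individual game may tolerate a larger $h$. The equilibrium in Step 2 is stable for any control matrix, because at $g=0$ that matrix does not affect the eigenvalues. Acting on other payoff entries therefore cannot raise the threshold.

The same estimates give a result on the uncontrolled dynamics: they show how close to a strict NE an attractor such as Zeeman's can lie.

**Proposition 1.** *Let the target be a strict NE. For almost every initial condition of (4), either $x(t)\to0$, or*
$$\liminf_{t\to\infty}\frac1t\int_0^tx(s)\,ds\ge h^*.$$
*If $\nu>0$, no larger constant is valid for all games in $\mathcal G(C,\beta)$.*

*Proof.* Fix $h\in(0,h^*)$, $\delta\in(0,x^*)$, $\varepsilon\in(0,\lambda(h))$, and a compact set of interior states. Let $E_t$ consist of the states in this set for which $x>\delta$ on $[0,t]$ and $\int_0^tx\,ds\le ht$.

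In the coordinates $(\xi,\eta)$ of Lemma 3, the divergence of (4) is $\bar\ell$, and the time-$t$ image of $E_t$ lies in a box of volume $c(1+t)^n$. Lemma 2 gives
$$|E_t|\le c(1+t)^ne^{-(\lambda(h)-\varepsilon)t}.$$
By the Borel–Cantelli lemma, almost every state belongs to $E_t$ for only finitely many integers $t$. A trajectory that does not converge to the target keeps $x>\delta$ forever, so almost every such trajectory has lower time average at least $h$. Let $h\uparrow h^*$ along a sequence, and exhaust the interior by compact sets.

For optimality, Step 2 in the proof of Theorem 3, restricted to $g=0$, provides exponentially stable equilibria with $x$ arbitrarily close to $h^*$. ∎

## V. Conclusion

We studied the innovation-gain controller of [1] when its threshold lies outside the basin of a strict NE. In symmetric matrix games of any size, it converges almost everywhere for $0<h<\beta/(\nu+\beta)$, with escape rate at least $\beta(1-h)-\nu h$. Both expressions are exact in the worst case over each class $\mathcal G(C,\beta)$. The threshold therefore needs tuning only when the rival actions benefit from mixing, which never happens in coordination games.

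Some questions remain open. The games built by pole placement need not be potential games, so potential games may admit a larger threshold. The borderline case $\phi(1)=\alpha$ for the conformity gain is not covered by Theorem 2. Finally, the divergence identity (8) uses the form of the single-population replicator equation, and we do not know whether other revision protocols, or networks with one gain per community, tolerate mistuning in the same way.
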